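\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,a4wide}

\newcommand{\OPEN}{\mathit{open}}
\newcommand{\PL}{\mathit{plt}}
\newcommand{\PLS}{\mathit{plts}}
\newcommand{\VAL}{\mathit{val}}
\newcommand{\DIR}{\mathit{dir}}
\newcommand{\OPT}{\mathit{opt}}
\newcommand{\bigo}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{A Short Proof of the Parameterized Time Bound\\ for the FIFO Stack-Up Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\sc FIFO Stack-Up} problem, $n$ bins wait in $k$ queues and have to be
put onto $m$ pallets, of which at most $p$ may be partly loaded at any time.
Gurski, Rethmann, and Wanke solved this problem in time
$\bigo(n^2\cdot(m+2)^k)$ by exploring a digraph of decision configurations.

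We give a shorter, self-contained proof of their theorem. Every queue is cut,
independently of the others, in front of its first bin for each pallet. The
minimum number of stack-up places is then given by a one-line recurrence on a
rectangular table. No exchange argument, simulation of automatic steps, or
graph search is needed. Direct evaluation yields an optimal processing in time
$\bigo(n^2\cdot(m+1)^{k-1})$. For pallets numbered $1,\ldots,m$, the same table
can be filled in time $\bigo(n+\min\{n,k\cdot m\}\cdot(m+1)^{k-1})$.
All bounds refer to a unit-cost random access machine.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This paper deals with the control of a palletizer that is fed by several
conveyors. Every bin belongs to a prescribed pallet, and the palletizer can
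reach only the foremost bin of each conveyor. A pallet occupies a {\em stack-up
place} from the arrival of its first bin until the arrival of its last one.
Given $n$ bins for $m$ pallets on $k$ conveyors, the {\sc FIFO Stack-Up} problem
is to decide whether $p$ places suffice. For the industrial setting we refer to
\cite{GRW15,RW97}.

Gurski, Rethmann, and Wanke \cite{GRW16} proved that the problem is NP-complete.
They also solved it in time $\bigo(k\cdot(N+1)^k)$, where $N$ is the largest
number of bins on a conveyor, by dynamic programming on the {\em processing
graph} of all configurations. In \cite[Section 4.2]{GRW15} they made the base of
the exponential independent of the number of bins and obtained the running time
\[
   \bigo(n^2\cdot(m+2)^k).
\]
This is the theorem that we reprove, and theirs is the only earlier proof known
to us. Later, Gurski, Rehs, and Rethmann \cite{GRR18} gave the bound
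$\bigo(k\cdot(N+1)^k)$ for the directed pathwidth of a digraph defined by $k$
sequences. They observed that this digraph depends only on the first and the
last occurrence of each symbol in each sequence. Keeping just these occurrences
leaves up to $(2m+1)^k$ configurations, which is too many to give the theorem.

The proof in \cite{GRW15} starts from a priority rule, justified in
\cite[Section 2]{GRW16} by an exchange argument: a reachable bin for an open
pallet may always be removed at once. Applying the rule exhaustively to all
conveyors leads to a {\em decision configuration}. The digraph of these
configurations depends on how the conveyors interact, and it is generated by a
breadth first search that simulates the rule along every arc. Its size is
bounded by noting that in a decision configuration the next bin on a conveyor
is the first bin of its pallet on that conveyor.

We take this last observation from \cite{GRW15}, but use it as a definition. We
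cut each conveyor in front of these first bins and admit {\em all} combinations
of cuts, whether or not they are decision configurations. The resulting digraph
is a full grid, which is known in advance. Moreover, every processing traces a
path in this grid as it stands, so it need not be rearranged. The min-max
recurrence that finds a best path is standard and is also used in
\cite{GRW15,GRW16}. Related ideas occur elsewhere. Garcia de la Banda and Stuckey
\cite{GS07} use a similar priority rule for the open stacks problem, and Liu
\cite{Liu87} cuts sequences into uninterrupted segments in order to merge them
with minimum peak storage.

The paper has the following structure. Section \ref{sec-prel} fixes the
notation. Sections \ref{sec-graph} and \ref{sec-alg} contain the whole proof,
and Section \ref{sec-comp} compares it with the earlier one. Section
\ref{sec-fast}, which is not needed for the theorem, improves the running time
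further.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Statement}\label{sec-prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $Q=(q_1,\ldots,q_k)$ be a list of nonempty sequences, which together consist
of $n$ distinct {\em bins}. In particular, $k\le n$. Every bin $b$ has a
{\em pallet} $\PL(b)$, and $m$ different pallets occur. For a set $X$ of bins,
let $\PLS(X)=\{\PL(b)\mid b\in X\}$, and let $\overline{X}$ be the set of all
other bins.

A {\em configuration} is a set $X$ of bins formed by one prefix, possibly empty,
of each sequence. We think of $X$ as the set of bins removed so far. Its set of
{\em open} pallets is
\[
   \OPEN(X)=\PLS(X)\cap\PLS(\overline{X}).
\]
A {\em processing} of $Q$ is a chain
$\emptyset=X_0\subset X_1\subset\cdots\subset X_n$ of configurations with
$|X_i|=i$. The order in which it removes the bins is its {\em bin solution}.
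The processing {\em uses} $\max_i|\OPEN(X_i)|$ stack-up places, and $\OPT(Q)$
denotes the minimum of this number over all processings.

\begin{description}
\item[Name] {\sc FIFO Stack-Up}
\item[Instance] A list $Q$ as above and a positive integer $p$.
\item[Question] Is $\OPT(Q)\le p$?
\end{description}

We do not need the assumption of \cite{GRW15} that every pallet has at least
two bins. As there, arithmetic on array indices and access to an array entry
take constant time. We assume that the pallets are numbered $1,\ldots,m$. Other
symbols can be renamed by sorting in time $\bigo(n\log n)$, which is within the
bound of Theorem \ref{th-main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Dynamic Programming Algorithm for the {\sc FIFO Stack-Up} Problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The Block Graph}\label{sec-graph}

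Call a bin a {\em head} if no earlier bin of its own sequence has the same
pallet. The pallets of a configuration are exactly the pallets of its heads.
Hence any two configurations $X$ and $Y$ satisfy
\begin{equation}\label{eq-mono}
   X\subseteq Y \text{ and } X,Y \text{ contain the same heads}
   \quad\Longrightarrow\quad \OPEN(Y)\subseteq\OPEN(X),
\end{equation}
because then $\PLS(Y)=\PLS(X)$ and $\overline{Y}\subseteq\overline{X}$.

Sequence $q_j$ has $m_j\le m$ heads. They divide it into $m_j$ {\em blocks},
each consisting of a head and all following bins before the next head. The
{\em block graph} of $Q$ is the grid with vertex set
\[
   \{0,\ldots,m_1\}\times\cdots\times\{0,\ldots,m_k\}
\]
and an arc $(x,x+e_j)$ whenever $x_j<m_j$, where $e_j$ is the $j$-th unit vector.
Let $C(x)$ be the configuration formed by the first $x_\ell$ blocks of every
sequence $q_\ell$, and let $C(x,j)$ be $C(x)$ together with the next head of
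$q_j$. The arc $(x,x+e_j)$ gets the {\em weight}
\[
   w(x,j)=|\OPEN(C(x,j))|.
\]
We write $0=(0,\ldots,0)$ and $z=(m_1,\ldots,m_k)$.

\begin{example}[Block Graph]\label{ex-grid}
Writing each bin as its pallet, the running example of \cite{GRW15} has the blocks
\[
   q_1=[\,a\mid b,a,b\,] \qquad\text{and}\qquad
   q_2=[\,c\mid d,c,d\mid a\mid b\,].
\]
Figure \ref{fig-grid} shows its block graph. The path through
$(0,0)$, $(0,1)$, $(0,2)$, $(1,2)$, $(1,3)$, $(2,3)$, $(2,4)$ has largest
weight~$2$. It stands for the bin solution
$[\,c\mid d,c,d\mid a\mid a\mid b,a,b\mid b\,]$.
\end{example}

\begin{figure}[ht]
\newcommand{\rt}[1]{\xrightarrow{~#1~}}
\newcommand{\dn}[1]{\big\downarrow{\scriptstyle #1}}
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ccccccccc}
(0,0)&\rt{1}&(0,1)&\rt{2}&(0,2)&\rt{1}&(0,3)&\rt{2}&(0,4)\\
\dn{1}&&\dn{2}&&\dn{1}&&\dn{1}&&\dn{2}\\
(1,0)&\rt{2}&(1,1)&\rt{3}&(1,2)&\rt{1}&(1,3)&\rt{2}&(1,4)\\
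\dn{2}&&\dn{3}&&\dn{2}&&\dn{2}&&\dn{2}\\
(2,0)&\rt{3}&(2,1)&\rt{4}&(2,2)&\rt{1}&(2,3)&\rt{0}&(2,4)
\end{array}
\]
\caption{The block graph of Example \ref{ex-grid} with its weights.}
\label{fig-grid}
\end{figure}

\begin{lemma}\label{lem-path}
The value $\OPT(Q)$ is the minimum, over all paths from $0$ to $z$ in the block
graph, of the largest weight on the path.
\end{lemma}

\begin{proof}
Given a path, remove the next block of $q_j$ bin by bin whenever the path takes
an arc $(x,x+e_j)$. This is a processing of $Q$. After the removal of any bin of
that block, the configuration contains $C(x,j)$ and has the same heads. By
(\ref{eq-mono}) it has at most $w(x,j)$ open pallets.

Conversely, given a processing, count the heads removed from each sequence. The
vector of these counts moves along a path from $0$ to $z$. Let $X$ be the
configuration just after it moves from $x$ to $x+e_j$. In $q_j$, the
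configurations $X$ and $C(x,j)$ end at the same head. In every other sequence
$q_\ell$, configuration $X$ has a prefix with $x_\ell$ heads, and $C(x,j)$ has
the longest such prefix. Thus $X\subseteq C(x,j)$, both have the same heads, and
(\ref{eq-mono}) gives $w(x,j)\le|\OPEN(X)|$.
\end{proof}

\subsection{Computing a Bin Solution}\label{sec-alg}

Let $\VAL(x)$ be the minimum, over all paths from $0$ to $x$, of the largest
weight on the path, where $\VAL(0)=0$. Distinguishing the paths by their last
arc, we get for $x\neq 0$
\begin{equation}\label{eq-rec}
   \VAL(x)=\min_{j:\;x_j>0}\ \max\{\VAL(x-e_j),\,w(x-e_j,j)\}.
\end{equation}
The algorithm in Figure \ref{fig-alg} evaluates (\ref{eq-rec}) in lexicographic
order and then lists the blocks along a best path. By Lemma \ref{lem-path} and
the first part of its proof, it returns $\OPT(Q)$ and an optimal bin solution.

\begin{figure}[ht]
\hrule
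{\strut\footnotesize\bf Algorithm {\sc Merge Blocks}}
\hrule
\begin{tabbing}
xxx\=xxx\=\kill
$\VAL[0]:=0$\\
for each vertex $x\neq 0$ in lexicographic order do\\
\> compute $\VAL[x]$ by Equation (\ref{eq-rec}), and let $\DIR[x]$ be a minimizing index $j$\\
$x:=z$; $B:=(\,)$\\
while $x\neq 0$ do\\
\> $j:=\DIR[x]$; put block number $x_j$ of $q_j$ in front of $B$; $x:=x-e_j$\\
return $\VAL[z]$ and $B$
\end{tabbing}
\hrule
\caption{Computing $\OPT(Q)$ and an optimal bin solution.}
\label{fig-alg}
\end{figure}

An arc is determined by the head that it removes and by the other $k-1$
coordinates. So there are at most $n\cdot(m+1)^{k-1}$ arcs, and every vertex
other than $0$ is entered by one of them. One scan of the $n$ bins marks the
pallets inside and outside of $C(x,j)$, which gives $w(x,j)$ in time $\bigo(n)$.
All remaining work takes time $\bigo(n)$ per arc as well. This proves the
theorem of \cite{GRW15}, with a smaller bound.

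\begin{theorem}\label{th-main}
The {\sc FIFO Stack-Up} problem can be decided, and an optimal processing can be
found, in time $\bigo(n^2\cdot(m+1)^{k-1})\subseteq\bigo(n^2\cdot(m+2)^k)$.
\end{theorem}

\subsection{Comparison with the Decision Graph}\label{sec-comp}

Both proofs rest on the fact that removing bins of pallets already begun opens
no pallet. Here this fact is (\ref{eq-mono}), and it gives both directions of
Lemma \ref{lem-path} directly. The following parts of the earlier proof
disappear.

\begin{itemize}
\item {\em The exchange argument.} The second half of Lemma \ref{lem-path}
applies to every processing, so there is no priority rule to justify.

\item {\em The automatic steps.} An arc of the decision graph may advance all
$k$ sequences, and its end is found by simulation. An arc of the block graph
adds one to one coordinate.

\item {\em The search.} The predecessors of $x$ are the vertices $x-e_j$, and
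they precede $x$ lexicographically. We need no queue, no test for configurations
seen before, and no predecessor lists.

\item {\em The conversion of the result.} A path in the decision graph gives an
order of the pallets, which a second algorithm turns into a processing. Its
vertex labels also miss the peak: for $Q=([a,a])$ they are all zero, although
one place is needed. A best path in the block graph lists the bins themselves,
and its largest weight is $\OPT(Q)$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Improving the Running Time}\label{sec-fast}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

One scan of the bins can serve a whole {\em row} of the grid, i.e.\ all vertices
with given coordinates $x_1,\ldots,x_{k-1}$. Number the sequences such that
$q_k$ is a shortest one. For every pallet $t$ we store its total number $c(t)$
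of bins and the number $r(t)$ of its removed bins. We also store the number of
pallets with $0<r(t)<c(t)$, which are the open ones. Removing a bin or putting
it back updates these counters in constant time.

For each row we set up the counters for $C(x)$ with $x_k=0$, and then increase
$x_k$ by removing the blocks of $q_k$. This takes time $\bigo(n)$ per row. At a
vertex $x$ we obtain and store each weight $w(x,j)$ by removing one head and
putting it back. If the table is kept in lexicographic order, the positions of
$x$ and $x-e_j$ differ by an offset that depends only on $j$. So the weights and
Equation (\ref{eq-rec}) take time $\bigo(k)$ per vertex. Since
$k\cdot(m_k+1)\le 2k\cdot|q_k|\le 2n$, this is again $\bigo(n)$ per row, and the
total time is $\bigo(n\cdot(m+1)^{k-1})$.

Next, following \cite[Observation 3.6]{GRR18}, we keep in every sequence only
the first and the last bin of each pallet. This takes time $\bigo(n)$, leaves at
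most $\min\{n,2k\cdot m\}$ bins, and preserves the heads. A prefix of a sequence
contains a bin for pallet $t$ if and only if it contains the first such bin, and
a suffix does so if and only if it contains the last one. Hence all weights are
preserved, too. We compute a best path from the shortened sequences and output
the original blocks along it, which proves the following bound.

\begin{theorem}\label{th-fast}
If the pallets are numbered $1,\ldots,m$, then $\OPT(Q)$ and an optimal
processing can be computed in time
$\bigo(n+\min\{n,k\cdot m\}\cdot(m+1)^{k-1})\subseteq\bigo(n+k\cdot(m+1)^k)$.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Outlook}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The bound $\bigo(n^2\cdot(m+2)^k)$ for the {\sc FIFO Stack-Up} problem follows
from the inclusion (\ref{eq-mono}) and the recurrence (\ref{eq-rec}). The same
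recurrence gives a running time in which the number of bins appears only as an
additive term.

These are worst-case bounds. On a particular instance the decision graph may be
much smaller than the block graph, and we make no claim to outperform the pruned
search implemented in \cite{GRW15}. Our argument also does not answer the
question raised there of whether the problem is fixed-parameter tractable with
respect to $k$ alone.

\end{document}
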